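\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lev}{level}
\DeclareMathOperator{\pre}{prec}

\title{\bf Bounding the Value of Surplus Data:\\ Subsampling Is the Optimal Privacy Amplifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entity with more data than it needs can limit membership inference (MI) by training with differential privacy (DP) on a random subsample. For a fixed bound $\beta$ on the precision of MI attacks, a lower sampling rate permits a looser $\varepsilon$. This raises two questions: is there a better general use for surplus data than discarding it, and which rate should be chosen?

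In this paper, we answer both. For every training algorithm with finite domain and range, we construct a statistical task on which subsampling parallel copies of that algorithm is essentially the most private solution. We use this to determine all possible trade-offs between $\varepsilon$ and data. Up to scale, a function $n(\varepsilon)$ is a limit of private sample complexities if and only if $n(\varepsilon)$ is nonincreasing and $(e^\varepsilon-1)\,n(\varepsilon)$ is nondecreasing. As a consequence, any sampling rate below $\beta$ can be the best one. Nevertheless, the rate $\beta/2$ needs at most twice the data of the best rate on every task, and every other rate has a worse guarantee. We also find the exact worst-case cost of obtaining the precision bound through DP, and apply it to machine unlearning.
\end{abstract}

\section{Introduction}

Thudi, Shumailov, Boenisch and Papernot~\cite{thudi} study a two-stage defense against membership inference (MI). Each record of a pool enters the training set independently with probability $p$, and a model is then trained with $\varepsilon$-differential privacy (DP). They show that every attack has positive accuracy (\emph{i.e.}, precision) at most
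\begin{equation}\label{eq:source}
\Big(1+e^{-\varepsilon}\,\frac{1-p}{p}\Big)^{-1}.
\end{equation}
A defender who wants this to equal $\beta$ has one free parameter. Lowering $p$ allows less noise but leaves fewer records. In their experiments the best $p$ differs between MNIST and CIFAR10, and they leave its choice open.

That choice is governed by the sample complexity of the task as a function of $\varepsilon$. Two facts about this function hold for all tasks. It cannot increase with $\varepsilon$. It also cannot fall faster than $1/(e^\varepsilon-1)$, since subsampling converts surplus data into privacy at that rate. In this paper, we ask whether anything else is true. One might expect so. Subsampling ignores most of its input, and it pays a factor exponential in $\varepsilon$ to repair a loose guarantee.

We prove that nothing else is true, even at the level of constant factors. The key insight is that a statistical task can force a learner to imitate a prescribed algorithm. The learner may hold many more records than that algorithm uses, but the only way to imitate the algorithm under every data distribution is to subsample and run it. Designing a task with a given sample complexity then reduces to designing an algorithm whose privacy responds to subsampling in a given way. Three types of record and one output bit suffice for the building block.

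Our contributions are the following.
\begin{itemize}
\item We show that for every finite trainer there is a task on which no method attains a noticeably better privacy profile than subsampling parallel copies of that trainer (Theorem~\ref{thm:force}).
\item We characterize the possible sample complexity curves of DP, up to scale and a factor arbitrarily close to $1$ (Theorem~\ref{thm:curves}). The lower bounds hold for approximate DP as well.
\item We show that sampling at half the target precision is within a factor $2$ of the best rate for every task, and that it is the unique minimax rate (Theorem~\ref{thm:half}).
\item We show that certifying precision $\beta$ through \eqref{eq:source} costs a factor of exactly $1+1/\beta$ in data in the worst case (Corollary~\ref{cor:price}), and draw a consequence for data deletion.
\end{itemize}

\section{Background}

\subsection{Differential Privacy}

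A dataset is a finite multiset of records, and two datasets are adjacent if one is obtained from the other by adding a record. A \emph{trainer} $H$ is a randomized map from datasets to outputs. Its \emph{privacy profile}~\cite{balle} is
\[
\delta_H(\varepsilon)=\sup\big\{\Pb(H(D)\in S)-e^\varepsilon\,\Pb(H(D')\in S)\big\},
\]
where the supremum is over sets $S$ and adjacent $D,D'$ in either order. It is unchanged if sets are replaced by $[0,1]$-valued functions of the output. The trainer is $(\varepsilon,\delta)$-DP if $\delta_H(\varepsilon)\le\delta$, and $\varepsilon$-DP if $\delta_H(\varepsilon)=0$~\cite{dwork}.

It is convenient to work with $t=e^\varepsilon-1$. We write $\lev(H)$ for the least $t\in[0,\infty]$ such that $H$ is $\ln(1+t)$-DP. We write $H_s$ for the trainer that keeps each input record independently with probability $s$ and runs $H$ on the result. The following amplification lemma is standard.

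\begin{lemma}[\cite{li12,balle}]\label{lem:amp}
If $H$ is $(\ln(1+t),\delta)$-DP and $s\in(0,1]$, then $H_s$ is $(\ln(1+st),s\delta)$-DP. In particular $\lev(H_s)\le s\,\lev(H)$.
\end{lemma}

\subsection{Membership Inference}

Let $D$ be drawn from a pool $U$ at rate $p\in(0,1)$. Following~\cite{thudi}, an attack on a record $x\in U$ is a set $S$ of outputs on which the adversary declares that $x\in D$.

\begin{definition}[Worst-case positive accuracy]
We let $\pre(H,p)$ be the supremum of $\Pb(x\in D\mid H(D)\in S)$ over all finite pools $U$, records $x\in U$, and sets $S$ of positive probability.
\end{definition}

The next lemma is a form of the equivalence between membership privacy and DP under sampling due to Li et al.~\cite{li13}.

\begin{lemma}\label{lem:prec}
Let $\beta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $\pre(H,p)\le\beta$, then $\lev(H_p)\le\beta/(1-\beta)$.
\item If $\lev(H_p)\le t$, then $\pre(H,p)\le 1-(1-p)/(1+t)$.
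\end{enumerate}
\end{lemma}

\begin{proof}
Put $F(U)=\Pb(H_p(U)\in S)$. For the pool $U+x$ we have
\begin{equation}\label{eq:bayes}
\Pb(x\notin D,\ H(D)\in S)=(1-p)F(U).
\end{equation}
Dividing by $F(U+x)$ gives (b). Under the hypothesis of (a), equation \eqref{eq:bayes} gives
\[
(1-\beta)F(U+x)\le(1-p)F(U)\le F(U+x).
\]
Taking $S$ to be all outputs shows that $p\le\beta$. So each of $F(U)$ and $F(U+x)$ is at most $1/(1-\beta)$ times the other.
\end{proof}

Lemmas~\ref{lem:amp} and~\ref{lem:prec}(b) together recover \eqref{eq:source}. For $p\in(0,\beta)$, that bound is at most $\beta$ exactly when $e^\varepsilon-1$ is at most
\begin{equation}\label{eq:tbeta}
t_\beta(p)=\frac{\beta-p}{p(1-\beta)}.
\end{equation}

\subsection{Previous Bounds}

Balle, Barthe and Gaboardi~\cite{balle} proved that Lemma~\ref{lem:amp} is tight. Their result concerns the \emph{analysis} of subsampling. It does not exclude a different algorithm that solves the same problem more privately from the same data.

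Bounds against all algorithms are known for individual tasks. Raskhodnikova et al.~\cite{rsss} determined the cost of privately sampling from a $k$-ary distribution up to constants for $\varepsilon\le1$, and subsampled randomized response attains it~\cite{cheu}. Canonne et al.~\cite{canonne} determined the sample complexity of every simple hypothesis test up to constants. This already exhibits a range of behaviours for bounded $\varepsilon$. Constant factors are, however, what decides between two sampling rates. We are not aware of an earlier description of the set of all curves.

Conversions valid for all statistical tasks were studied by Bun et al.~\cite{bun} and by Blanc, Pires and Pitassi~\cite{blanc}, with polynomial overheads. The accuracy of particular subsampled mechanisms was studied by Hu, Drechsler and Kim~\cite{hu}, who also raise the question of the optimal rate, and by Miranda-Pascual, Parra-Arnau and Strufe~\cite{miranda}. Izzo et al.~\cite{izzo} showed that a bound on MI accuracy does not imply DP.

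\section{The Optimality of Subsampling}

\subsection{The Setting}

As in~\cite{bun}, a \emph{task} consists of a family of distributions $P$ on records and a set of good outputs for each $P$. A sample of \emph{size} $n>0$ consists of $\mathrm{Poisson}(n)$ independent draws from $P$. Subsampling it at rate $s$ gives exactly a sample of size $sn$. Samples of fixed size are treated in Section~\ref{sec:fixed}.\footnote{Records may repeat. To make them distinct, as in~\cite{thudi}, attach an independent uniform tag to each. Private sample complexities do not change, since a trainer can generate or ignore the tags itself.}

A trainer \emph{succeeds with probability $\sigma$ at size $n$} if, for every $P$ in the family, its output is good with probability at least $\sigma$. It \emph{solves} the task if it succeeds with probability $2/3$. The private sample complexity is
\[
n(t)=\inf\{n:\text{some trainer of level at most $t$ solves the task at size $n$}\}.
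\]

\begin{definition}[Admissible curve]
A function $\nu:(0,\infty)\to(0,\infty)$ is \emph{admissible} if $\nu(t)$ is nonincreasing and $t\,\nu(t)$ is nondecreasing.
\end{definition}

Whenever $n(\cdot)$ is finite and positive, it is admissible. The first condition is immediate. For the second, suppose that $H$ has level at most $t$ and solves the task at size $n$, and let $t'<t$. Then $H_{t'/t}$ has level at most $t'$ and solves the task at size $nt/t'$.

On the record domain $[d]$, a dataset is a count vector $k\in\N^d$. For $\lambda\in(0,\infty)^d$, let $\pi_\lambda\in\ell^1(\N^d)$ be the law of independent Poisson counts with means $\lambda$. We need the classical completeness of this family~\cite{lehmann}, in its dual form.

\begin{lemma}\label{lem:dense}
For any nonempty open $\Omega\subset(0,\infty)^d$, the span of $\{\pi_\lambda:\lambda\in\Omega\}$ is dense in $\ell^1(\N^d)$.
\end{lemma}

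\begin{proof}
Suppose a bounded $\varphi$ satisfies $\langle\varphi,\pi_\lambda\rangle=0$ on $\Omega$. Then the everywhere convergent power series $\sum_k\varphi(k)\prod_a\lambda_a^{k_a}/k_a!$ vanishes on an open set, so $\varphi=0$. The claim follows from the Hahn--Banach theorem.
\end{proof}

\subsection{Our Bound}

Let $H$ have record domain $[d]$ and a finite output set $Y$. Its \emph{parallel repetition} $H^{R}$ has record domain $([R]\times[d])\cup\{\bot\}$. It runs $H$ independently on each of the $R$ blocks $\{b\}\times[d]$, ignores the filler record $\bot$, and outputs an element of $Y^R$. A record affects at most one block, so $(H^R)_s$ has the same privacy profile and level as $H_s$.

\begin{theorem}[Subsampling is optimal for every trainer]\label{thm:force}
Fix $H$ as above, a number $\eta>0$, and finitely many pairs $(\varepsilon_i,s_i)\in[0,\infty)\times(0,1]$. For every sufficiently large $R$, there is a task such that the following hold with $n=2dR$.
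\begin{enumerate}[label=(\roman*)]
\item The trainer $H^R$ succeeds with probability $1-\eta$ at size $n$.
\item For every $i$, every trainer $A$ that succeeds with probability $\sigma$ at a size at most $n/s_i$ satisfies
\[
\delta_A(\varepsilon_i)\ \ge\ \sigma\,\delta_{H_{s_i}}(\varepsilon_i)-\eta .
\]
\end{enumerate}
\end{theorem}

The task asks the learner to reproduce the output frequencies of $H$ on blocks with various unknown Poisson means. By Lemma~\ref{lem:dense}, a privacy violation of $H_s$ can be written as a linear combination of these frequencies. We then show that $A$ inherits the violation. The last step is a leave-one-out argument in the style of Stein's method and of the proofs that DP generalizes~\cite{bassily}.

\begin{proof}
Put $\xi=\eta/7$.

\emph{Expressing the violations through frequencies.} For each $i$, choose adjacent $k_i,k_i'\in\N^d$ and $S_i\subset Y$ with
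\[
\Delta_i:=\Pb(H_{s_i}(k_i)\in S_i)-e^{\varepsilon_i}\Pb(H_{s_i}(k_i')\in S_i)\ \ge\ \delta_{H_{s_i}}(\varepsilon_i)-\xi .
\]
Apply Lemma~\ref{lem:dense} with $\Omega=(0,1/s_i)^d$ to approximate $\one_{k_i}-e^{\varepsilon_i}\one_{k_i'}$, and pool the points used for the different $i$. We obtain distinct $\lambda_1,\dots,\lambda_J\in(0,1)^d$ and real numbers $c_{ij}$ such that, for every $i$ and every $\varphi:\N^d\to[0,1]$,
\begin{equation}\label{eq:approx}
\Big|\sum_{j}c_{ij}\langle\varphi,\pi_{\lambda_j/s_i}\rangle-\big(\varphi(k_i)-e^{\varepsilon_i}\varphi(k_i')\big)\Big|\le\xi .
\end{equation}
Let $q_j$ be the output law of $H$ on counts drawn from $\pi_{\lambda_j}$. It is also the output law of $H_{s_i}$ on counts drawn from $\pi_{\lambda_j/s_i}$. Taking $\varphi(k)=\Pb(H_{s_i}(k)\in S_i)$ in \eqref{eq:approx} therefore gives
\begin{equation}\label{eq:gap}
\sum_j c_{ij}\,q_j(S_i)\ge\Delta_i-\xi .
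\end{equation}
Put $K=\max\{1,J\max_{i,j}|c_{ij}|\}$ and $\zeta=\xi/(JK)$. None of these quantities depends on $R$.

\emph{The task.} For $\theta\in[J]^R$, let $f(\theta)=n-\sum_b\|\lambda_{\theta_b}\|_1$, and note that $f(\theta)\ge dR$. Define
\[
P_\theta(b,a)=\frac{(\lambda_{\theta_b})_a}{n},\qquad P_\theta(\bot)=\frac{f(\theta)}{n}.
\]
An output $y\in Y^R$ is good for $P_\theta$ if
\[
\Big|\sum_{b:\,\theta_b=j}\big(\one[y_b\in S]-q_j(S)\big)\Big|\le\zeta R
\qquad\text{for all } j\in[J],\ S\subset Y .
\]
At size $n$, the outputs of $H^R$ on the blocks are independent with laws $q_{\theta_b}$. By Chebyshev's inequality it fails with probability at most $J2^{|Y|}/(4\zeta^2R)$. This proves (i).

For (ii), fix $i$ and drop it from the notation. We may assume that $A$ works at size exactly $n/s$, since subsampling does not increase its profile. We may also assume that its output $y$ lies in $Y^R$. Draw $\theta$ uniformly, and define
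\[
\ell_b=Jc_{\theta_b}\one[y_b\in S],\qquad Z=\frac1R\sum_b\ell_b,\qquad \chi(z)=\min\{1,\max\{0,z/\xi\}\}.
\]
Then $|\ell_b|\le K$. We bound $\E[Z\chi(Z)]$ from both sides. Below, $o(1)$ denotes a quantity that tends to $0$ as $R\to\infty$, uniformly in $A$ and $\sigma$.

\emph{Success makes it large.} With probability $1-o(1)$, each $j$ occurs in $\theta$ within $\zeta R$ of $R/J$ times. If in addition $y$ is good, then $R^{-1}\sum_{b:\theta_b=j}\one[y_b\in S]$ is within $2\zeta$ of $q_j(S)/J$ for each $j$. By \eqref{eq:gap}, we then have
\[
Z\ge\sum_jc_jq_j(S)-2JK\zeta\ge\Delta-3\xi .
\]
Since $z\chi(z)\ge\max\{0,z-\xi\}$ for all real $z$, and $\Delta\le1$,
\begin{equation}\label{eq:low}
\E[Z\chi(Z)]\ge\sigma\Delta-4\xi-o(1).
\end{equation}

\emph{Privacy makes it small.} Put $Z_b=Z-\ell_b/R$. The function $\chi$ is $1/\xi$-Lipschitz, so
\[
\E[Z\chi(Z)]\le\frac1R\sum_b\E[\ell_b\,\chi(Z_b)]+\frac{K^2}{\xi R}.
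\]
Fix $b$, and condition on $(\theta_{b'})_{b'\ne b}$ and on the counts in the other blocks. The index $\theta_b$ remains uniform. Given $\theta_b=j$, the counts in block $b$ have law $\pi_{\lambda_j/s}$, and the filler count is an independent $\mathrm{Poisson}(f(\theta)/s)$ variable.

Replace the filler count by a $\mathrm{Poisson}(f_0/s)$ variable, where $f_0=f(\theta)+\|\lambda_{\theta_b}\|_1$ does not depend on $\theta_b$. Poisson laws with means $v,v'$ have Hellinger affinity $\exp(-(\sqrt v-\sqrt{v'})^2/2)$, and hence total variation distance at most $|\sqrt v-\sqrt{v'}|$. Here that distance is at most $\frac12\sqrt{d/(sR)}$. So the replacement changes $\E[\ell_b\chi(Z_b)]$ by $o(1)$.

Now condition on the filler count as well. The quantity $\one[y_b\in S]\chi(Z_b)$ has become a fixed $[0,1]$-valued function of the output of $A$. Let $\varphi(m)$ be its expectation when block $b$ has counts $m$. The inputs corresponding to $k$ and $k'$ are adjacent, so $\varphi(k)-e^\varepsilon\varphi(k')\le\delta_A(\varepsilon)$. By \eqref{eq:approx}, the conditional expectation of $\ell_b\chi(Z_b)$ is
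\[
\sum_jc_j\langle\varphi,\pi_{\lambda_j/s}\rangle\le\delta_A(\varepsilon)+\xi .
\]
Hence $\E[Z\chi(Z)]\le\delta_A(\varepsilon)+\xi+o(1)$. Together with \eqref{eq:low}, this gives
\[
\delta_A(\varepsilon)\ge\sigma\,\delta_{H_s}(\varepsilon)-6\xi-o(1),
\]
which proves (ii) for large $R$.
\end{proof}

\paragraph{Remark on tightness} Consider the trainer that runs $(H^R)_{s_i}$ with probability $\sigma$ and otherwise returns a fixed output. It succeeds with probability $\sigma(1-\eta)$ at size $n/s_i$, and its profile is at most $\sigma\,\delta_{H_{s_i}}$. So (ii) is attained up to $\eta$, including the factor $\sigma$.

\section{All Trade-offs between $\varepsilon$ and Data}

To use Theorem~\ref{thm:force}, we need trainers for which $s\mapsto\lev(H_s)$ takes a prescribed form. We first build one whose level jumps at a chosen rate, and then combine several of them.

\subsection{A Trainer whose Amplification Jumps}

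\begin{lemma}\label{lem:jump}
For $s_0\in(0,\frac12]$ and $c\ge2$, there is a trainer $G$ with three record types and outputs in $\{0,1\}$ such that
\[
\lev(G_s)\le2s\quad\text{for }0<s\le s_0,\qquad \lev(G_s)=cs\quad\text{for }s_0<s\le\tfrac12 .
\]
\end{lemma}

The output $1$ can arise in two ways. One depends on a sensitive record, and the other does not. The inequality of arithmetic and geometric means makes the second dominate the first on every input, precisely when $s\le s_0$.

\begin{proof}
Let $u=(1-\sqrt{1-s_0})/s_0\in(0,1)$. The line $s\mapsto1-su$ meets the strictly concave function $\sqrt{1-s}$ at $0$ and at $s_0$. Therefore
\begin{equation}\label{eq:chord}
(1-su)^2\le1-s\ \text{ for }s\le s_0,\qquad (1-su)^2>1-s\ \text{ for }s>s_0 .
\end{equation}
On counts $(k_0,k_1,k_2)$, let $G$ output $1$ with probability
\[
\frac1{4c}\Big[(c-1)\,\frac{\one[k_1=0]+\one[k_2=0]}2+(1-u)^{k_1+k_2}\big(1+c\,\one[k_0\ge1]\big)\Big],
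\]
which is at most $\frac12$. On counts $(m_0,m_1,m_2)$, the trainer $G_s$ then outputs $1$ with probability
\[
g=\frac1{4c}\Big[(c-1)a+b+c\,b\,\big(1-(1-s)^{m_0}\big)\Big],
\]
where
\[
a=\frac{(1-s)^{m_1}+(1-s)^{m_2}}2,\qquad b=(1-su)^{m_1+m_2}.
\]
If $g,g'\le\frac12$ and $g\le(1+t)g'$, then $1-g'\le1-g+tg'\le(1+t)(1-g)$. So the level is determined by the ratios of $g$ on adjacent inputs.

Let $s\le\frac12$. Adding a record of type $1$ or $2$ multiplies $g$ by a factor in $[1-s,1]$. This contributes at most $s/(1-s)\le2s\le cs$ to the level. Adding a record of type $0$ increases $g$ by a relative amount at most
\begin{equation}\label{eq:rel}
cs\cdot\frac{b}{(c-1)a+b}\le cs ,
\end{equation}
and the left side is attained when $m_0=0$.

If $s\le s_0$, then $a\ge(1-s)^{(m_1+m_2)/2}\ge b$ by \eqref{eq:chord}, so the left side of \eqref{eq:rel} is at most $s$. If $s>s_0$, take $m_0=0$ and $m_1=m_2=m\to\infty$. Then $a/b=\big((1-s)/(1-su)^2\big)^m\to0$, and the left side of \eqref{eq:rel} tends to $cs$.
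\end{proof}

\subsection{The Characterization}

\begin{theorem}[Every admissible curve occurs]\label{thm:curves}
Let $\nu$ be admissible, let $I\subset(0,\infty)$ be a compact interval, and let $\gamma\in(0,\frac13)$. There is $\delta_0>0$ such that, for arbitrarily large $\Lambda$, there are a task and a trainer $H^*$ with the following properties for all $t\in I$.
\begin{enumerate}[label=(\roman*)]
\item For some $s\le\gamma$, the trainer $H^*_s$ has level at most $t$ and succeeds with probability $1-\gamma$ at size $\Lambda\nu(t)$.
\item No $(\ln(1+t),\delta_0)$-DP trainer succeeds with probability $\gamma$ at any size up to $(1-\gamma)\Lambda\nu(t)$.
\end{enumerate}
In particular, $(1-\gamma)\Lambda\nu(t)\le n(t)\le\Lambda\nu(t)$ on $I$.
\end{theorem}

We place one jump at each point of a fine grid. The first admissibility condition orders the positions of the jumps, and the second orders their slopes.

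\begin{proof}
Choose $\rho>1$ with $\rho^{-3}\ge1-\gamma$, and a grid $t_1<\dots<t_L$ with $t_{i+1}=\rho t_i$ and $I\subset[t_1,t_L)$. For a small $\tau>0$, put
\[
s_i=\frac{\tau}{\nu(t_i)},\qquad c_i=\frac{t_i}{s_i}=\frac{t_i\nu(t_i)}{\tau}.
\]
Both sequences are nondecreasing. Take $\tau$ so small that $\rho s_L\le\gamma$ and $2s_L\le t_1$. Then every $c_i\ge2$.

Let $H$ run $L$ trainers independently on disjoint record types, the $i$-th being that of Lemma~\ref{lem:jump} with parameters $(s_i,c_i)$. The level of $H_s$ is the maximum of the levels of its components.

Consider the rate $s_j$. A component with $s_i\ge s_j$ has level at most $2s_j\le t_j$. A component with $s_i<s_j$ has $i<j$, and its level is $c_is_j\le c_js_j=t_j$. At the rate $\rho s_j$, component $j$ has level $\rho t_j$. Writing $\varepsilon_j=\ln(1+t_j)$, we conclude that
\[
\lev(H_{s_j})\le t_j\ \text{ for all }j,\qquad \Delta:=\min_j\delta_{H_{\rho s_j}}(\varepsilon_j)>0 .
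\]
Apply Theorem~\ref{thm:force} to the pairs $(\varepsilon_j,\rho s_j)$ with $\eta=\gamma\Delta/3$. Put $\delta_0=\eta$, $H^*=H^R$ and $\Lambda=\rho n/\tau$, where $n$ is the size in that theorem.

Let $t\in[t_j,t_{j+1})$. Admissibility gives $\nu(t_{j+1})\le\nu(t)\le\nu(t_j)\le\rho\,\nu(t_{j+1})$.

For (i), take $s=n/(\Lambda\nu(t))=\tau/(\rho\nu(t))\le s_j$. By Lemma~\ref{lem:amp}, $\lev(H^*_s)\le t_j\le t$. At size $\Lambda\nu(t)$, this trainer runs $H^R$ on a sample of size $n$, so it succeeds with probability $1-\eta\ge1-\gamma$.

For (ii), a $(\ln(1+t),\delta_0)$-DP trainer is also $(\varepsilon_{j+1},\delta_0)$-DP, and
\[
(1-\gamma)\Lambda\nu(t)\le\rho^{-2}\Lambda\nu(t_{j+1})=\frac{n}{\rho s_{j+1}} .
\]
By Theorem~\ref{thm:force}(ii), its success probability satisfies $\sigma\Delta\le\delta_0+\eta<\gamma\Delta$.
\end{proof}

Admissibility is preserved under scaling and under positive finite limits. So a positive function is a limit of rescaled sample complexity curves if and only if it is admissible.

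Taking $\nu(t)=1/t$ shows that any method that turns $\varepsilon$-DP solutions into $\varepsilon'$-DP solutions for all tasks, where $\varepsilon'<\varepsilon$, needs $(e^\varepsilon-1)/(e^{\varepsilon'}-1)$ times more data. This is exactly the cost of subsampling. A single task can also alternate, as often as we like, between ranges of $\varepsilon$ with this steepest decline and ranges in which loosening $\varepsilon$ saves almost nothing.

\section{The Effect of the Sampling Rate}

We now return to the defense of~\cite{thudi}. Fix a target $\beta\in(0,1)$. At rate $p\in(0,\beta)$, the pool size needed to solve a task while \eqref{eq:source} is at most $\beta$ is
\[
N_\beta(p)=\frac{n(t_\beta(p))}{p}.
\]

\subsection{Any Rate Can Be the Best}

\begin{corollary}[All curves of pool size against rate]\label{cor:shape}
A positive function $M$ on $(0,\beta)$ is a locally uniform limit of rescaled curves $N_\beta$ if and only if $p\,M(p)$ is nondecreasing and $(\beta-p)M(p)$ is nonincreasing.
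\end{corollary}

\begin{proof}
The map $t_\beta$ is a decreasing bijection from $(0,\beta)$ to $(0,\infty)$. Define $\nu$ by $\nu(t_\beta(p))=pM(p)$. Then $t\,\nu(t)=(\beta-p)M(p)/(1-\beta)$ at $t=t_\beta(p)$. So the two conditions say that $\nu$ is admissible, and Theorem~\ref{thm:curves} applies.
\end{proof}

Every differentiable $M$ with $|(\ln M)'|\le1/\beta$ qualifies. The best rate can therefore lie anywhere in $(0,\beta)$, and there can be any number of local optima.

\subsection{Usefulness for a Defender}

Although the best rate is arbitrary, a defender can do almost as well without knowing it.

\begin{theorem}[Sample at half the target]\label{thm:half}
For every task and every $p\in(0,\beta)$,
\[
N_\beta(p)\le\max\Big\{\frac\beta p,\ \frac\beta{\beta-p}\Big\}\,\inf_{p'\in(0,\beta)}N_\beta(p'),
\]
and for no $p$ can this factor be lowered. In particular, the choice
\[
p=\frac\beta2,\qquad\varepsilon=\ln\frac{2-\beta}{1-\beta}
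\]
is within a factor $2$ of the best choice on every task, and no other rate has this property.
\end{theorem}

\begin{proof}
Let $H$ have level at most $t_\beta(p')$, and suppose it solves the task from a pool of size $N$ sampled at rate $p'$. Put
\[
C=\max\Big\{\frac{p'}p,\ \frac{\beta-p'}{\beta-p}\Big\},\qquad s=\frac{p'}{Cp}\le1 .
\]
Sample a pool of size $CN$ at rate $p$ and run $H_s$. Then $H$ receives a sample of size $p'N$, so its output has the same law as before. By Lemma~\ref{lem:amp},
\[
\lev(H_s)\le s\,t_\beta(p')=\frac{\beta-p'}{Cp(1-\beta)}\le t_\beta(p).
\]
Thus $N_\beta(p)\le CN_\beta(p')$, and $C$ is at most the stated factor.

For tightness, apply Corollary~\ref{cor:shape}. The curve $M(p)=1/p$ has $M(p)/M(p')\to\beta/p$ as $p'\to\beta$. The curve $M(p)=1/(\beta-p)$ has $M(p)/M(p')\to\beta/(\beta-p)$ as $p'\to0$.
\end{proof}

The conversion in the proof is efficient and reproduces the output distribution exactly. The targets in the experiments of~\cite{thudi} are approximately $\beta=0.73$, $0.88$ and $0.95$, for which the rule gives rates $0.37$, $0.44$ and $0.48$. They report that the best accuracy tends to occur at rate $0.5$ on MNIST and $0.3$ on CIFAR10. Note that our guarantee concerns the pool size needed for a given accuracy, while those experiments fix the pool.

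\subsection{The Price of a DP Certificate}

A trainer can have bounded precision without satisfying the hypothesis of \eqref{eq:source}. Let $N^*_\beta$ be the infimum of the pool sizes from which the task is solved by some trainer $H$ and rate $p$ with $\pre(H,p)\le\beta$. Here $H$ need not be DP.

\begin{corollary}[Exact price of the certificate]\label{cor:price}
For every task, $\inf_pN_\beta(p)\le(1+1/\beta)N^*_\beta$. For no $\beta\in(0,1)$ can this factor be lowered.
\end{corollary}

\begin{proof}
Put $t_0=\beta/(1-\beta)$. Lemma~\ref{lem:prec}(a) gives $n(t_0)\le N^*_\beta$. The rate $p=\beta/(1+\beta)$ has $t_\beta(p)=t_0$, so $N_\beta(p)=(1+1/\beta)\,n(t_0)$. This proves the bound.

For tightness, apply Theorem~\ref{thm:curves} with $\nu(t)=\max\{1,t_0/t\}$, with $I=[t_0/2,\ 2/(1-\beta)]$, and with a small $\gamma\le\beta/2$. Use part (i) at $t'=t_0(1-\gamma/\beta)\in I$. Since $1+t'=(1-\gamma)/(1-\beta)$ and $s\le\gamma$, Lemma~\ref{lem:prec}(b) gives $\pre(H^*,s)\le\beta$. Hence
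\[
N^*_\beta\le\Lambda\nu(t')=\frac{\Lambda}{1-\gamma/\beta}.
\]
Now take any $p\in(0,\beta)$ and let $t=t_\beta(p)$. If $t\in I$, then
\[
N_\beta(p)\ge(1-\gamma)\Lambda\max\Big\{\frac1p,\ \frac\beta{\beta-p}\Big\}\ge(1-\gamma)\Lambda\Big(1+\frac1\beta\Big).
\]
If $t$ lies below $I$, then $n(t)\ge2(1-\gamma)\Lambda$. If $t$ lies above $I$, then $t\,n(t)\ge2(1-\gamma)\Lambda/(1-\beta)$. In both cases $N_\beta(p)\ge2(1-\gamma)\Lambda/\beta$, which is larger still. Letting $\gamma\to0$ completes the proof.
\end{proof}

For targets $\beta\ge\frac12$, then, dropping the DP requirement saves at most a factor $3$. For small targets the saving can be large.

\section{Importance to Data Deletion}

Small targets arise in unlearning. A set $W$ of $m$ records is $B$-MI unlearnt in the sense of~\cite{thudi} if $\Pb(W\cap D=\emptyset\mid H(D)\in S)\ge B$, where $B\in(0,1)$. Their Corollary~3 guarantees this when $(1+e^\varepsilon p/(1-p))^{-m}\ge B$. Equivalently, \eqref{eq:source} must be at most $\beta=1-B^{1/m}$.

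Theorem~\ref{thm:half} thus gives a task-independent rate for deletion capacity $m$, namely $p=(1-B^{1/m})/2$. The cost of using DP for this purpose can grow linearly with the capacity.

\begin{corollary}[Price of certified deletion capacity]
For all $m\ge1$ and $B\in(0,1)$, there is a task on which every choice of $(p,\varepsilon)$ meeting the condition above needs a pool at least $m/\ln(1/B)$ times larger than that of another trainer with the same $B$-MI guarantee for all sets of $m$ records.
\end{corollary}

\begin{proof}
Suppose $\pre(H,p)\le\beta=1-B^{1/m}$. In the notation of Lemma~\ref{lem:prec}, we have $(1-p)F(U-x)\ge(1-\beta)F(U)$ for all $U$ and $x\in U$. Applying this $m$ times gives
\[
\Pb(W\cap D=\emptyset\mid H(D)\in S)=\frac{(1-p)^mF(U- W)}{F(U)}\ge(1-\beta)^m=B .
\]
Now use Corollary~\ref{cor:price} and the inequality $1+1/\beta>m/\ln(1/B)$.
\end{proof}

\section{Discussion}

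We first show that our conclusions do not depend on two conventions of our setting, and then state their limits.

\subsection{Fixed Sample Sizes and Replacement}\label{sec:fixed}

Let $n^{\rm rep}(t)$ be the least $m$ such that the task is solved by an algorithm that takes exactly $m$ records and is $\ln(1+t)$-DP under replacement of one record. This function is admissible up to rounding, by the analogue of Lemma~\ref{lem:amp} for sampling without replacement~\cite{balle}. The converse also holds.

\begin{corollary}
For every admissible $\nu$, compact interval $I\subset(0,\infty)$ and $\gamma'>0$, there are a task and a scale $\Lambda$ with $|n^{\rm rep}(t)/(\Lambda\nu(t))-1|\le\gamma'$ on $I$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:curves} on an interval containing $I$ in its interior, with $\gamma$ small and then $\Lambda$ large.

For the lower bound, suppose $A$ solves the task with $m\le(1-2\gamma)\Lambda\nu(t)$ records and is $\ln(1+t)$-DP under replacement. Define a trainer that pads its input to at least $m$ records with copies of a fixed record, draws an ordered $m$-tuple without replacement, and runs $A$. On inputs $V$ and $V+x$, the tuples can be coupled to differ in at most one place. Indeed, if $x$ is drawn, exchange it for a uniformly random unused record of $V$ when $|V|\ge m$, and for a padding record otherwise. So this trainer has level at most $t$. At size $(1-\gamma)\Lambda\nu(t)$ it pads with probability $o(1)$, and hence succeeds with probability $2/3-o(1)$. This contradicts part (ii).

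For the upper bound, put $t'=(1-\gamma)(1+t)-1$ and $m=\lceil(1+\gamma)\Lambda\nu(t')\rceil$. Draw $Q\sim\mathrm{Poisson}(\Lambda\nu(t'))$, and run the trainer $H^*_s$ of part (i) for $t'$ on the first $\min\{Q,m\}$ records. It succeeds with probability $1-\gamma-o(1)$. By \eqref{eq:bayes}, removing a record raises the probability of an event by a factor at most $1/(1-s)$. Adding one raises it by a factor at most $1+t'$. A replacement therefore costs at most $(1+t')/(1-\gamma)=1+t$. Finally, $\nu(t')/\nu(t)\le t/t'$, which tends to $1$ uniformly on $I$ as $\gamma\to0$.
\end{proof}

\subsection{Certificates from $(\varepsilon,\delta)$-DP}

With $\delta>0$, precision is bounded only for attacks whose recall $\Pb(H(D)\in S\mid x\in D)$ is at least some $r>\delta$. For such attacks, the false positive rate is at least $e^{-\varepsilon}(1-\delta/r)$ times the recall. So \eqref{eq:source} holds with $e^\varepsilon$ replaced by $e^\varepsilon/(1-\delta/r)$.\footnote{This is Theorem~2 of~\cite{thudi}, once its term $\Pb(S\mid\mathbf x^*)$ is read as the joint probability that appears in its proof.} The role of the level is then played by
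\[
\frac{t+\delta/r}{1-\delta/r}.
\]
By Lemma~\ref{lem:amp}, subsampling at rate $s$ multiplies this quantity by at most $s$. This is the only property of the level used for the upper bound in Theorem~\ref{thm:half}. Hence the rate $\beta/2$ is within a factor $2$ of the best rate for these certificates too, for every fixed $r$.

\subsection{Limitations}

Our lower bounds use tasks built for the purpose, and Lemma~\ref{lem:dense} gives no explicit bound on their size. They determine what holds for all tasks. Natural subclasses, such as convex learning problems, may obey further laws.

The error $\eta$ in Theorem~\ref{thm:force} is fixed before the size grows. The theorem therefore does not compare different vanishing values of $\delta$. In that regime, Bun et al.~\cite{bun} reduce $\delta$ much faster than subsampling does, at a polynomial cost in data.

\section{Conclusion}

We have shown that monotonicity and amplification by subsampling are the only constraints, up to scale, on how the data requirement of a statistical task depends on $\varepsilon$. For the subsampling defense against MI, this determines every possible dependence of the pool size on the sampling rate. The best rate can be anywhere below the target precision, but half the target is always within a factor $2$ of it, and no task-independent rate does better.

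\end{document}
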